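# How Many Prices Does Elastic Demand Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grigoriev, Hiller, Marbán, Vredeveld and van der Zwaan introduced a pricing model in which each price adds a fixed number of customers to the market or removes a fixed number. We consider its deterministic, stationary version, where an optimal solution may need a different price in each of the $T$ periods. We ask how much revenue is lost when only $m$ prices may be used.

We prove that the worst-case relative loss is $\Theta(1/m^2)$, with constants independent of the horizon and of all other data. In two settings we find the leading constant as $m\to\infty$. If no price drives customers away, we determine it for every ratio $m/T$. It is largest at $T=3m/2$, where it equals $\pi^2/27$, and it tends to $\pi^2/48$ for long horizons. If prices may drive customers away, some price attracts customers, and $T\to\infty$ with the other data fixed, the constant is $\pi^2/12$.

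## 1 Introduction

A seller whose prices affect the size of her market must trade present revenue against future customers. Grigoriev et al. [8] showed that this trade-off is NP-hard when the effect is additive. They also showed that, when the data do not change over time, an optimal solution runs through its prices in a fixed order. We ask how much of this ordered list the seller really needs. The answer comes from viewing revenue as the area below a concave polygonal chain.

**Problem definition.** We use the deterministic additive model of [8] with stationary reservation prices and breakpoints, as in Section 2.4 of that paper. There are $T$ periods, $C_0>0$ initial customers and $k$ price *levels*. The best price of level $i$ earns $p_i\ge0$ per customer in expectation, and changes the number of customers by an integer $\Delta_i$ with $|\Delta_i|\le C_0$.

A *schedule* $(i_0,\dots,i_{T-1})$ produces the customer numbers $C_{t+1}=C_t+\Delta_{i_t}$. It is *feasible* if $C_t\ge0$ for all $t\le T$, and its revenue is $\sum_t p_{i_t}C_t$. Let $\mathrm{OPT}$ be the largest feasible revenue, which we assume to be positive. Let $\mathrm{OPT}_m$ be the largest feasible revenue with at most $m$ distinct levels. By Lemma 1 below, it is equivalent to allow at most $m-1$ price changes. The *loss* of the instance is
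$$\ell_m=1-\mathrm{OPT}_m/\mathrm{OPT}.$$
An instance is *growing* if $\Delta_i\ge0$ for all $i$.

Every list of levels with increasing $p_i$ and decreasing $\Delta_i$ occurs in the model: take the $p_i$ as breakpoints and give all customers the reservation price $\max_i p_i$. The loss does not change if we scale all $p_i$, or scale $C_0$ together with all $\Delta_i$. Our upper bounds hold for real data, so we scale freely. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Previous work.** The ordering theorem of [8] bounds the number of distinct prices and price changes only in terms of $k$ and $T$. We know of no guarantee for fewer prices in this model. In other models, Wilson [14] obtained a loss of order $1/m^2$ for $m$ priority classes, and Jin and Li [9] obtained a tight order $1/m$ for coarse price discrimination. Limited price changes have been studied in demand learning [3], and costly ones through a heuristic continuous approximation [4].

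Our proofs borrow from two areas. The first is discrepancy theory, from which we take Beck's partial colouring method [1] and its use in repeated halving [11]. Pigeonhole arguments also give sparse solutions of integer linear systems [6], and [10] studies approximate sparse solutions. Here the objective is quadratic, and both the horizon and feasibility must be preserved exactly.

The second area is convex geometry. Our long-horizon limit is a variant of Busemann's isoperimetric problem [2], which also governs distances in the Heisenberg group [5]. The asymptotics of circumscribed polygons are classical [7], and the randomly shifted grid in Section 4.2 follows an idea of Sas [12]. Section 4 adapts these tools. They do not cover a finite horizon, where every price must last a whole number of periods.

**Our contribution.** We first prove that $\ell_m=O(1/m^2)$ for every stationary instance (Theorem 1). This includes instances in which the customers can run out, the feature behind the hardness proof in [8].

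For growing instances, we determine the worst loss at every horizon $T\ge m$ up to an error $O(m^{-5/2})$ (Theorem 2). The leading constant is largest when $T=3m/2$, and there it is $16/9$ times its long-horizon value. A continuous-time analysis would therefore give the wrong worst case.

Finally, we allow changes of both signs, assume that some change is positive, and let $T\to\infty$ with the other data fixed. The worst limiting loss is then $\pi^2/(12m^2)+O(m^{-5/2})$ (Theorem 3). We leave open whether $\pi^2/12$ is also the leading constant over all stationary instances and all horizons.

## 2 The general additive model

In this section, we bound the loss without any assumption on the signs of the $\Delta_i$.

### 2.1 Revenue as a quadratic function

The *slope* of level $i$ is $r_i=\Delta_i/p_i$. We read it as $\pm\infty$ if $p_i=0\neq\Delta_i$, and as $0$ if $p_i=\Delta_i=0$. Number the levels by non-increasing slope, and call a schedule *sorted* if it uses them in this order. The first lemma is essentially Theorem 4 of [8].

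**Lemma 1.** *Sorting a feasible schedule keeps it feasible and does not lower its revenue. The sorted schedule that uses level $i$ exactly $x_i$ times is feasible if and only if $C_0+\sum_i\Delta_ix_i\ge0$. Its revenue is*
$$f(x)=\sum_i\Big(C_0-\frac{\Delta_i}2\Big)p_ix_i+Q(x),\qquad Q(x)=\sum_{i<j}\Delta_ip_jx_ix_j+\frac12\sum_i\Delta_ip_ix_i^2. \tag{1}$$

*Proof.* If $i<j$, replacing consecutive levels $(j,i)$ by $(i,j)$ gains $\Delta_ip_j-\Delta_jp_i\ge0$. In a sorted schedule $C_t$ first rises and then falls, so only $C_T$ needs to be checked, and $C_T$ does not depend on the order. Formula (1) follows by expanding $\sum_tp_{i_t}C_t$. □

Write $\lambda_t=\sum_{s\ge t}p_{i_s}$ for $0\le t\le T$. For a sorted schedule, the points $(\lambda_t,C_t)$ form a concave chain. The area below it is $\sum_tp_{i_t}(C_t+C_{t+1})/2$.

### 2.2 Removing a constant fraction of the prices

The idea is to drop some levels and double the duration of others, in such a way that the first-order effects cancel.

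**Lemma 2.** *There is an absolute constant $n_0$ with the following property. If a feasible schedule with revenue $R>0$ uses $n\ge n_0$ levels, then some feasible schedule uses at most $199n/200$ levels and earns at least $(1-6000/n^2)R$.*

*Proof.* Assume that the schedule is sorted, with multiplicities $x$, and discard the unused levels. Scale so that $\lambda_0=\max_tC_t=1$. The area below the chain is at least $1/2$. Also $C_{t+1}\le2C_t$, since $C_t\ge C_0\ge\Delta_{i_t}$ whenever $\Delta_{i_t}>0$. Hence $R\ge1/3$.

The weights $w_i=(p_i+|\Delta_i|)x_i$ sum to at most $3$. We have
$$\partial_if(x)=p_i\Big(C_0+\sum_{j<i}\Delta_jx_j+\Delta_i\big(x_i-\tfrac12\big)\Big)+\Delta_i\sum_{j>i}p_jx_j .$$
The large bracket is the mean of two consecutive customer numbers, so $x_i|\partial_if(x)|\le w_i$.

Choose a level $i^*$ with $x_{i^*}\ge T/n$. At least $n/2-1$ other levels have $w_i\le6/n$. Divide them into the three classes $r_i>1$, $|r_i|\le1$ and $r_i<-1$. For large $n$, one class contains a set $J$ of $2N$ levels, where $N=\lfloor n/13\rfloor$. For $i\in J$ put $y_i=\max\{p_i,|\Delta_i|\}x_i\le6/n$.

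We construct $2^N$ sign vectors $\chi\in\{-1,1\}^J$. Split $J$ into consecutive pairs and process them in order. In each pair, the member with the smaller $y_i$ receives an arbitrary sign. The other member receives the sign opposite to the sum of $\chi_iy_i$ over the earlier pairs, or $+1$ if that sum is zero. By induction, the running sum has absolute value at most $12/n$ after each pair. Thus every prefix sum of the $\chi_iy_i$ has absolute value at most $18/n$.

Classify these sign vectors by the value of $\sum\chi_i$, and by the intervals of length $n^{-3}$ that contain
$$\frac1T\sum\chi_ix_i\in[-1,1]\qquad\text{and}\qquad\sum\chi_ix_i\,\partial_if(x)\in[-3,3].$$
There are at most $12n^7$ classes. By Hoeffding's inequality, at most $2^Ne^{-N/8}$ of the vectors differ from a given one in at most $N/4$ of the arbitrary signs. For large $n$, some class therefore contains vectors $\chi',\chi''$ that differ in more than $N/4$ positions.

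Now let $\chi=(\chi'-\chi'')/2$. Its entries sum to zero, so each of $+1$ and $-1$ occurs more than $N/8\ge n/200$ times. Put $d'_i=\chi_ix_i$ on $J$ and $d'_i=0$ elsewhere. Define
$$\sigma=\sum_id_i',\qquad d=d'-\sigma e_{i^*},$$
and note that $|\sigma|\le Tn^{-3}\le x_{i^*}n^{-2}$. Replacing $\chi$ by $-\chi$ if necessary, we may assume that $\sum_i\Delta_id_i\ge0$. Then $x+d$ is a non-negative integer vector with sum $T$. It is feasible by Lemma 1, and it uses at most $199n/200$ levels.

It remains to bound $f(x+d)-f(x)=\nabla f(x)\cdot d+Q(d)$. We have
$$|\nabla f(x)\cdot d|\le n^{-3}+n^{-2}w_{i^*}\le4n^{-2},\qquad |Q(d)-Q(d')|\le n^{-2}w_{i^*}\sum_iw_i\le9n^{-2}.$$
Number $J$ as $1,\dots,2N$. Let $Y_i=\sum_{j\le i}\chi_jy_j$ and $Z_i=\sum_{j\ge i}\chi_jy_j$, so that $|Y_i|,|Z_i|\le36/n$. If $J$ lies in the middle class, then $p_id_i'=\chi_iy_i$. Otherwise $\Delta_id_i'=\pm\chi_iy_i$, with the same sign for all $i\in J$. In these two cases, respectively,
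$$Q(d')=\frac12\sum_ir_i\,(Z_i^2-Z_{i+1}^2)\qquad\text{or}\qquad Q(d')=\frac12\sum_i\frac1{r_i}\,(Y_i^2-Y_{i-1}^2).$$
In both cases the coefficients are monotone and lie in $[-1,1]$. Summation by parts gives $|Q(d')|\le\frac32(36/n)^2$. The revenue thus falls by at most $1957/n^2\le6000R/n^2$. □

**Theorem 1.** *There is an absolute constant $c$ such that $\ell_m\le c/m^2$ for every stationary instance and every $m\ge1$.*

*Proof.* Let $m\ge n_0$. Start from an optimal schedule and apply Lemma 2 as long as more than $m$ levels are in use. The total relative loss is at most $6000\,m^{-2}\sum_{j\ge0}(199/200)^{2j}$. Taking $c\ge n_0^2$ covers $m<n_0$. □

## 3 Growing markets

In this section, all $\Delta_i$ are non-negative, so every schedule is feasible. For $0<\rho\le1$ and integers $q\ge1$, define
$$\varphi_q(\rho)=\frac{q^2}2-\frac{q(4q^2-1)}6\,\rho,\qquad\varphi(\rho)=\max_{q\ge1}\varphi_q(\rho).$$
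Direct substitution shows that
$$\varphi_q(1/j)=\frac{j^2-1}{24}\qquad\text{for } j=2q-1\text{ and } j=2q+1. \tag{2}$$
Maximizing over $\rho$ gives
$$\rho^2\varphi_q(\rho)\le\frac{2q^4}{3(4q^2-1)^2},\qquad\text{with equality exactly at }\rho=\frac{2q}{4q^2-1}. \tag{3}$$
In particular, $\varphi(\rho)=O(\rho^{-2})$.

### 3.1 Moving the price changes

Call a schedule *monotone* if $p_{i_t}$ is non-decreasing and $\Delta_{i_t}$ is non-increasing in $t$. Given such a schedule, with revenue $R$, we list its levels with repetition as $(p_t,\Delta_t)$ for $t=0,\dots,T-1$. For $1\le t\le T-1$, put
$$a_t=\Delta_{t-1}-\Delta_t,\qquad b_t=p_t-p_{t-1},$$
$$\kappa_t=a_tp_t+b_t\Delta_t=a_tp_{t-1}+b_t\Delta_{t-1},\qquad D_t=\kappa_t+a_tb_t.$$
All these numbers are non-negative.

Integers $0=\tau_0\le\tau_1\le\dots\le\tau_T=T$ define a new schedule, which uses level $t$ for $\tau_{t+1}-\tau_t$ periods. We call $\xi_t=\tau_t-t$ the *displacement* of $t$.

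**Lemma 3.** *The revenue of the new schedule is*
$$R+\sum_tg_t\xi_t-\frac12\sum_tD_t\xi_t^2-\sum_{s<t}a_sb_t\xi_s\xi_t, \tag{4}$$
*where $g_t=\frac12\big[a_t(\lambda_t+\lambda_{t+1})-b_t(C_{t-1}+C_t)\big]$.*

*Proof.* The new multiplicities are $\mathbf 1+\sum_t\xi_t(e_{t-1}-e_t)$. By (1), the form $2Q$ has the matrix with entries $\Delta_{\min(s,t)}\,p_{\max(s,t)}$. Taking differences in both indices gives $-a_sb_t$ for $s<t$ and $-D_t$ for $s=t$. The displacements $\xi=e_t$ and $\xi=-e_t$ change the revenue by $a_t\lambda_{t+1}-b_tC_t$ and $b_tC_{t-1}-a_t\lambda_t$, respectively. Half the difference of these changes is $g_t$. □

### 3.2 Consequences of optimality

A level can be replaced by any level that has at least the same $p_i$ and at least the same $\Delta_i$. Together with Lemma 1, this shows that some optimal schedule is monotone. We fix one for this subsection and the next.

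If its first level has $\Delta_0=0$, then repeating its last level is also optimal and the loss is zero. Otherwise, scale so that $\Delta_0=p_{T-1}=1$. Then $\sum_ta_t\le1$ and $\sum_tb_t\le1$. Using the first level for half of the horizon and the last level afterwards shows that $R\ge\lfloor T^2/4\rfloor$.

**Lemma 4.** *For $1\le t\le T-1$, we have*
$$a_t\lambda_{t+1}\le b_tC_t,\qquad b_tC_{t-1}\le a_t\lambda_t, \tag{5}$$
$$|g_t|\le\frac{D_t}2,\qquad a_t\sum_{s>t}b_s+b_t\sum_{s<t}a_s\le D_t. \tag{6}$$

*Proof.* The displacements $\pm e_t$ do not increase the revenue. This gives (5) and the first part of (6).

Nor does it help to use level $T-1$ in period $t$, or level $0$ in period $t-1$. Hence
$$(1-p_t)C_t\le\Delta_t\lambda_{t+1},\qquad(1-\Delta_{t-1})\lambda_t\le p_{t-1}C_{t-1}.$$
Multiply these inequalities by $a_t$ and $b_t$, respectively, and apply (5). This yields $a_t(1-p_t)\le b_t\Delta_t$ and $b_t(1-\Delta_{t-1})\le a_tp_{t-1}$. Adding them proves the second part of (6). □

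The next lemma is the key estimate. It bounds the total turning of an optimal schedule in terms of its revenue.

**Lemma 5.** *For $T\ge4$, the sum $\kappa=\sum_t\kappa_t$ satisfies $\kappa\le\big(1+O(1/T)\big)\dfrac{\pi^2R}{2T^2}$.*

*Proof.* Put $H_t=p_tC_t+\Delta_t\lambda_t$, and note that $H_{t-1}=p_{t-1}C_t+\Delta_{t-1}\lambda_t$. By (5),
$$-a_t\le H_t-H_{t-1}=b_tC_t-a_t\lambda_t\le b_t.$$
So any two of the $H_t$ differ by at most $1$. Since $\sum_t\Delta_t\lambda_{t+1}=R-C_0\lambda_0$, we have $\sum_tH_t\le2R+T$. Therefore
$$H:=\max_tH_t\le\frac{2R}T+2=\big(1+O(1/T)\big)\frac{2R}T.$$

The two expressions for $\kappa_t$, combined with (5), give $\kappa_tC_{t-1}\le a_tH_t$ and $\kappa_t\lambda_{t+1}\le b_tH_{t-1}$. Monotonicity gives $C_t\ge t\Delta_{t-1}$ and $\lambda_t\ge(T-t)p_t$. It follows that
$$\Big(1-\frac1t\Big)\kappa_t\le H\,\frac{a_t}{C_t},\qquad\Big(1-\frac1{T-t}\Big)\kappa_t\le H\,\frac{b_t}{\lambda_t}. \tag{7}$$

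We now use a standard discrete Hardy inequality. If $0\le h_0\le\dots\le h_T$, $h_1>0$ and $u_0=0$, then
$$\sum_{t=1}^{T-1}\frac{2h_t-h_{t-1}-h_{t+1}}{h_t}\,u_t^2\le\sum_{t=0}^{T-1}(u_{t+1}-u_t)^2. \tag{8}$$
To prove it, sum the inequalities
$$(h_{t+1}-h_t)\Big(\frac{u_{t+1}^2}{h_{t+1}}-\frac{u_t^2}{h_t}\Big)\le(u_{t+1}-u_t)^2,$$
which follow from the arithmetic–geometric mean inequality. Here $u_0^2/h_0$ is read as $0$, and the boundary term at $T$ is non-negative.

The second differences of $C_t$ and $\lambda_t$ are $-a_t$ and $-b_t$. Let $\theta=\pi/(2T)$, and apply (8) with $u_t=\sin\theta t$, once to $h_t=C_t$ and once to $h_t=\lambda_{T-t}$. Adding the results gives
$$\sum_t\Big(\frac{a_t}{C_t}\sin^2\theta t+\frac{b_t}{\lambda_t}\cos^2\theta t\Big)\le4T\sin^2\frac\theta2\le\frac{\pi^2}{4T}.$$
Both $(\sin^2\theta t)/t$ and $(\cos^2\theta t)/(T-t)$ are at most $\theta$. Thus (7) yields $(1-\pi/T)\,\kappa\le\pi^2H/(4T)$, which proves the lemma. □

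### 3.3 A randomized rounding

**Lemma 6.** *Every growing instance with $T\ge m$ has $\ell_m\le\dfrac{\pi^2}{2T^2}\,\varphi(m/T)+O(m^{-5/2})$.*

*Proof.* Let $S=\lceil\sqrt m\,\rceil$ and $m'=m-8S$. We may assume that $m$ is large, so that $m'\ge m/2$. Choose $q\ge1$ and $\alpha\in(0,1]$ with
$$\frac{m'}T=\frac{\alpha}{2q-1}+\frac{1-\alpha}{2q+1}.$$
Then $q=O(T/m)$ and $T/(2q-1)\le3m$.

*Segments.* The following times are called *anchors*: $0$ and $T$, the multiples of $\lceil T/S\rceil$ between them, and every $t$ for which the interval $\big(\sum_{s<t}a_s,\sum_{s\le t}a_s\big]$ contains a multiple of $1/S$. They cut $[0,T]$ into at most $2S$ segments, each of length at most $\lceil T/S\rceil$. The $a_t$ at the interior times of any segment sum to less than $1/S$.

The *density* of a segment is the sum of its interior $\kappa_t$ divided by its length. Take segments in order of non-increasing density until their total length first reaches $\alpha T$. Give these segments the mesh $j=2q-1$, and give the others the mesh $j=2q+1$. The first group carries at least a fraction $\alpha$ of the sum of all interior $\kappa_t$. Writing $j_t$ for the mesh at an interior time $t$, we obtain from (2) that
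$$\sum_{t\text{ interior}}\kappa_t\,\frac{j_t^2-1}{24}\le\kappa\,\varphi_q(m'/T). \tag{9}$$

*Rounding.* Set $\tau_t=t$ at the anchors. Independently for each segment, choose a uniformly random residue class modulo its mesh $j$. Move each interior $t$ to the nearest integer in that class, which is unique because $j$ is odd. If this integer lies outside the segment, replace it by the nearer end of the segment. Call the result $\tau_t$.

The sequence $\tau$ is non-decreasing, and the number of levels used is at most the number of its distinct values minus one. A segment of length $N$ and mesh $j$ contributes at most $N/j+2$ to this count. So the new schedule uses at most
$$m'+\frac{\lceil T/S\rceil}{2q-1}+4S\le m'+7S+1\le m$$
levels.

*Expected loss.* Let $t$ be interior, and let $\eta_t$ be its displacement before the replacement step. Then $\mathbb E\eta_t=0$ and $\mathbb E\eta_t^2=(j_t^2-1)/12$. Put $\zeta=|\eta_t-\xi_t|$ and $\bar\xi_t=\mathbb E\xi_t$. If $\zeta>0$, then $|\xi_t|\ge1$ and $|\eta_t|=|\xi_t|+\zeta$. Hence $\eta_t^2\ge\xi_t^2+\zeta+\zeta^2$ always holds. As $|\bar\xi_t|\le\mathbb E\zeta$, we get
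$$\mathbb E\xi_t^2+|\bar\xi_t|+\bar\xi_t^{\,2}\le\frac{j_t^2-1}{12}. \tag{10}$$

Now take expectations in (4). By (6), the linear terms cost at most $\frac12\sum_tD_t|\bar\xi_t|$. If $s$ and $t$ are interior to different segments, then $\mathbb E\xi_s\xi_t=\bar\xi_s\bar\xi_t\le(\bar\xi_s^{\,2}+\bar\xi_t^{\,2})/2$. By (6) again, these pairs cost at most $\frac12\sum_tD_t\bar\xi_t^{\,2}$.

The products $a_sb_t$ with $s$ and $t$ interior to the same segment, including those with $s=t$, sum to at most $1/S$. Moreover, $|\xi_t|\le q$. Together with (9) and (10), this bounds the expected decrease in revenue by
$$\kappa\,\varphi_q(m'/T)+2q^2/S.$$
Finally, $\varphi_q(m'/T)\le\varphi(m/T)+8q^3S/T$. Divide by $R\ge\lfloor T^2/4\rfloor$ and apply Lemma 5. Some outcome of the rounding then satisfies the stated bound. □

### 3.4 A matching instance

**Lemma 7.** *For every $T\ge2$ there is a growing instance with horizon $T$ such that, for all $m\le T$,*
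$$\ell_m\ge\big(1-O(1/T)\big)\frac{\pi^2}{2T^2}\,\varphi(m/T).$$

*Proof.* We construct a chain close to a quarter circle for which the linear terms in (4) vanish exactly. Put
$$\omega=\frac{\pi}{2T+2},\qquad\nu=\sqrt{3+\cos^2\omega}-\cos\omega,\qquad\gamma=\nu^2-1,\qquad u_t=\nu^t\sin\omega t.$$
Then $\nu>1$ and $\gamma=\omega^2/2+O(\omega^4)$. The sequence $u_0,\dots,u_{T+1}$ is increasing. Since $2\nu\cos\omega=2-\gamma$, it satisfies
$$2u_t-u_{t-1}-u_{t+1}=\gamma\,(u_t+u_{t-1}).$$

Set $C_t=u_{t+1}$ and $\lambda_t=u_{T-t}$. Take the $T$ levels $p_t=\lambda_t-\lambda_{t+1}$, $\Delta_t=C_{t+1}-C_t$, and consider the schedule that uses each of them once, in order. We have
$$a_t=\gamma\,(C_{t-1}+C_t)>0,\qquad b_t=\gamma\,(\lambda_t+\lambda_{t+1})>0,\qquad 0<\Delta_t<C_0.$$
So the schedule is monotone, and $g_t=0$ for all $t$.

The ratios $a_t/b_t$ are positive and increasing. Hence the matrix with entries
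$$a_{\min(s,t)}\,b_{\max(s,t)}=b_sb_t\min\{a_s/b_s,\;a_t/b_t\}$$
is positive semidefinite. Every sorted schedule of this instance arises from some $\tau$, and by (4) it earns at most $R-\frac12\sum_t\kappa_t\xi_t^2$. In particular, $R=\mathrm{OPT}$.

Uniformly in $t$, both $C_t$ and $p_t/\omega$ equal $\sin\omega t+O(\omega)$, and both $\lambda_t$ and $\Delta_t/\omega$ equal $\cos\omega t+O(\omega)$. Therefore
$$\kappa_t=\omega^3\big(1+O(\omega)\big),\qquad R=\frac\pi4+O(\omega). \tag{11}$$

Suppose that a sorted schedule uses at most $m$ levels. Then $\tau$ takes the values $0$ and $T$ and at most $m-1$ others. Fix $q\ge1$ and let
$$B=\sum_{|i|<q}(q^2-i^2)=\frac{q(4q^2-1)}3.$$
Indices with a common value of $\tau$ have distinct displacements. So their terms $q^2-\xi_t^2$ sum to at most $B$. For the values $0$ and $T$ the displacements have one sign, and the bound improves to $(B+q^2)/2$. Thus $\sum_{t=0}^T(q^2-\xi_t^2)\le mB+q^2$, which is equivalent to
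$$\frac12\sum_t\xi_t^2\ge T\varphi_q(m/T).$$
Maximizing over $q$ and using (11) proves the bound. The loss of a growing instance is continuous in the data, so we can pass to nearby rational data and then scale to integers. □

Let $L^+(m,T)$ be the supremum of $\ell_m$ over all growing instances with horizon $T$.

**Theorem 2.** *For all $1\le m\le T$,*
$$L^+(m,T)=\frac{\pi^2}{2T^2}\,\varphi(m/T)+O(m^{-5/2}).$$
*Consequently,*
$$\sup_TL^+(m,T)=\frac{\pi^2}{27m^2}+O(m^{-5/2}),$$
*and $T=\lceil3m/2\rceil$ attains this value up to the error term. If $m\to\infty$ and $T/m\to\infty$, then $m^2L^+(m,T)\to\pi^2/48$.*

*Proof.* Lemmas 6 and 7 give the first formula. The bound in (3) is decreasing in $q$, so $\rho^2\varphi(\rho)$ has its maximum $2/27$ at $\rho=2/3$. The loss is zero for $T<m$.

With $y=\rho q$ we have $\rho^2\varphi_q(\rho)=y^2/2-2y^3/3+\rho^2y/6$. Hence, as $\rho\to0$,
$$\rho^2\varphi(\rho)\to\max_{y\ge0}\Big(\frac{y^2}2-\frac{2y^3}3\Big)=\frac1{24}.\qquad\square$$

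## 4 Long horizons

In this section, changes of both signs are allowed again. We fix $C_0$ and a list of levels in which some $\Delta_i$ and some $p_j$ are positive, and we let $T\to\infty$.

### 4.1 The limiting polygon

For a set $I$ of levels, define
$$K_I=\{(\lambda,C)\in\mathbb R_+^2:\ \Delta_i\lambda+p_iC\le1\text{ for all }i\in I\},$$
and write $|K_I|$ for its area. Let $K$ be the polygon obtained from all levels.

We use Minkowski's first inequality in the plane [13]. Let $B$ and $K'$ be convex polygons. For each edge $e$ of $B$, let $n_e$ be the outer normal whose length equals that of $e$. Then
$$2\sqrt{|B|\,|K'|}\le\sum_e\max_{z\in K'}\langle n_e,z\rangle. \tag{12}$$

**Lemma 8.** *The largest revenue of a feasible schedule with levels in $I$ is $T^2/(4|K_I|)+O(T)$, where the constant depends on the fixed data. Here $1/\infty=0$, and the revenue is taken to be $0$ if no such schedule exists.*

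*Proof.* If $I$ has no positive $\Delta_i$ or no positive $p_i$, then $|K_I|=\infty$ and the revenue is $O(T)$. Otherwise $K_I$ is bounded.

Take a sorted feasible schedule, and let $B$ be the convex polygon below its chain. Its revenue is $|B|+O(T)$. The edge of period $t$ has normal $(\Delta_{i_t},p_{i_t})$, so it contributes at most $1$ to (12) with $K'=K_I$. The vertical edge of length $C_0$ contributes $O(1)$, and the edges along the two axes contribute $0$. This proves the upper bound.

For the lower bound, follow the boundary of $K_I$ from the positive $\lambda$-axis to the point $(0,1/\max_{i\in I}p_i)$. Its edges are vectors $y_i(-p_i,\Delta_i)$ with $y_i\ge0$, in sorted order. Each of them spans a triangle of area $y_i/2$ with the origin. Hence
$$\sum_iy_i=2|K_I|,\qquad Q(y)=|K_I|,\qquad\sum_i\Delta_iy_i>0.$$
Round the vector $Ty/(2|K_I|)$ to non-negative integers with sum $T$, changing each entry by at most $1$. By Lemma 1, the resulting schedule is feasible for large $T$ and earns $T^2/(4|K_I|)+O(T)$. □

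It follows that
$$\lim_{T\to\infty}\ell_m=1-\frac{|K|}{\min_{|I|\le m}|K_I|}. \tag{13}$$

### 4.2 Polygons with few sides

Let $L^\infty(m)$ be the supremum of (13) over all data allowed in this section.

**Theorem 3.** *For every $m\ge1$,*
$$\frac{\pi^2}{3(2m+1)^2}\le L^\infty(m)\le\frac{\pi^2}{12m^2}+O(m^{-5/2}).$$

*Proof.* For the lower bound, take $p_i=i/n$ and $\Delta_i=(1-p_i^2)/2$ for $0\le i\le n^2$, with $C_0$ large enough. These data can be scaled to integers. The line of level $i$ touches the unit circle centred at $(1,0)$, at the angle $2\arctan p_i$. Hence $|K|\to\pi/2$ as $n\to\infty$.

If $|I|\le m$, the union of $K_I$ and its reflection in the $\lambda$-axis is an intersection of at most $2m+1$ half-planes containing the unit disc. Among such sets, the regular circumscribed $(2m+1)$-gon has the least area [7]. With $x=\pi/(2m+1)$, formula (13) gives $L^\infty(m)\ge1-x\cot x\ge x^2/3$.

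For the upper bound, we may assume that $m$ is large. We always include in $I$ a level with the largest $\Delta_i$. This confines $K_I$ to $0\le\lambda\le1/\max_i\Delta_i$. Over this interval, $K$ is the region below the non-negative concave function
$$G(\lambda)=\min_{i:\,p_i>0}\frac{1-\Delta_i\lambda}{p_i}.$$
Rescale the interval to $[-1,1]$, which preserves ratios of areas. Let $\gamma_z>0$ be the drop in the slope of $G$ at a kink $z\in(-1,1)$. Integration by parts gives
$$|K|=G(-1)+G(1)+\frac12\sum_z\gamma_z(1-z^2). \tag{14}$$

Let $X\subset[-1,1]$ be a finite set containing $\pm1$. For any two consecutive points of $X$, add to $I$ a level whose line attains the minimum defining $G$ at their midpoint. Then $|I|\le|X|$. Integrating the gap between each chosen line and $G$ over its own interval yields
$$|K_I|-|K|\le\frac12\sum_z\gamma_z\operatorname{dist}(z,X)^2. \tag{15}$$

Put $S=\lceil\sqrt m\,\rceil$ and $\delta=\pi/(m-8S-3)$, and choose $\alpha$ uniformly from $[0,\delta)$. Let $X$ consist of the points $\cos\theta$ with $\theta\in(\alpha+\delta\mathbb Z)\cap[0,\pi]$, and the points $\pm\cos(l\delta/4)$ with $l=0,\dots,4S$. Then $|X|\le m$.

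Consider $z=\cos\theta$, where by symmetry $0\le\theta\le\pi/2$. If $\theta\le S\delta$, rounding $\theta$ down to a multiple of $\delta/4$ shows that $\operatorname{dist}(z,X)\le(\delta/4)\sin\theta$. Otherwise, the nearest point of the random grid is $\theta+\eta$, with $\eta$ uniform on $[-\delta/2,\delta/2]$. Since $\sin\theta\ge S\delta/2$ in this case,
$$\operatorname{dist}(z,X)\le|\eta|\,(\sin\theta+\delta/2)\le|\eta|\,(1+1/S)\sin\theta.$$
In both cases,
$$\mathbb E\operatorname{dist}(z,X)^2\le\frac{\delta^2}{12}\,(1+1/S)^2\,(1-z^2).$$
By (14) and (15), some $I$ with $|I|\le m$ has $|K_I|/|K|\le1+\pi^2/(12m^2)+O(m^{-5/2})$. Now (13) completes the proof. □

Theorems 1 and 3 together show that the worst loss over all stationary instances is $\Theta(1/m^2)$.
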